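# Risk Divergence of Centered Kernel Ridge Regression with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known large dimensional formulas for the risk of centered kernel ridge regression (CKRR) keep the regularization parameter away from the spectrum of the kernel matrix. For indefinite kernels, such as the sigmoid, this condition can fail, and this paper determines what happens then. For spherical data in dimension $p$ and a training size $n\asymp p^\ell$ of any degree $\ell$, we identify a band of parameters in which the prediction risk is of order $n$ and does not concentrate. When the regularization parameter is drawn from any density, the risk divided by $n$ converges in law to an explicit multiple of $1/(\chi_3^2\cos^2\Theta)$, with $\Theta$ a uniform angle. We also show that, for any fixed positive regularization, a power series kernel has bounded risk at all polynomial training sizes if and only if it is positive definite up to an additive constant. The main step is a random matrix theorem: at every polynomial scaling, inner-product kernel matrices have the local eigenvalue statistics of the Gaussian orthogonal ensemble (GOE).

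## I. Introduction

Kernel ridge regression reduces learning to one linear system. That system makes sense whether or not the kernel is positive definite, and it is also used with indefinite kernels [2], [3]. The best known example is the sigmoid kernel.

Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri [1] computed the limiting risk of CKRR for $n\asymp p$, building on [4]. Their analysis allows indefinite kernels. It shows that the kernel and the regularization act through a single number $z$, and it requires $z$ to stay at macroscopic distance from the sample covariance spectrum. Later work reached the polynomial regime $n\asymp p^\ell$ for positive definite kernels [5]–[9], where this requirement holds automatically. Studies of negative ridge parameters also remain outside the spectrum [10]. For kernels of either sign the global eigenvalue distribution is known [11], but it does not determine the risk when $z$ lies among the eigenvalues.

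This case cannot be dismissed as a poor choice of regularization. We show that, for every indefinite power series kernel and every fixed regularization, $z$ enters the spectrum as the training set grows. It stays there over a whole band of training sizes. We find the order of the risk in this band and its limiting distribution.

The risk in the band depends on individual eigenvalues at spacing $1/n$. Statistics at that scale are known to be universal for covariance matrices with independent entries [12]. Our $n\times n$ matrices are nonlinear functions of only about $n^{1+1/\ell}$ random variables, and we know of no earlier universality theorem for them. We prove one by following the spectrum as finitely many samples are added.

Several ingredients have precedents. Limits of resolvents at a random energy were studied by Aizenman and Warzel [13]. The Markov chain obtained by adding Gaussian rows was studied by Najnudel and Virág [14]. That exchangeability and rotation invariance force normality goes back to Freedman [15]. The inverse $\chi^2_3$ law is the delay time distribution that Gopar, Mello and Büttiker [16] derived for chaotic cavities from an invariance of the scattering phase. Here that invariance is proved from the data model.

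Section II recalls CKRR, Section III states the results, Section IV applies them to the sigmoid kernel, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms. Convergence in probability and in law are written $\to_{prob.}$ and $\Rightarrow$. Constants $c,C$ do not depend on $p$.

## II. Background on Centered Kernel Ridge Regression

We observe $y_i=f(x_i)+\sigma\epsilon_i$, $i\le n$, with independent standard normal $\epsilon_i$. The kernel is $k(x,x')=g(x^Tx'/p)$, and $K=\{k(x_i,x_j)\}$. The CKRR estimate is
$$\hat f(s)=\alpha_0+\sum_i\alpha_ik(s,x_i),\qquad (K+\lambda I)\alpha+\alpha_0\mathbf 1=y,\qquad \mathbf 1^T\alpha=0. \tag{1}$$
Solving (1) amounts to inverting $K_c+\lambda I$ on $\mathbf 1^\perp$, where $K_c=PKP$ and $P=I-\mathbf 1\mathbf 1^T/n$. For an independent test point $s$, put
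$$\mathcal R=\mathbb E_s(\hat f(s)-f(s))^2,\qquad \mathcal R_{test}=\mathbb E_\epsilon\mathcal R .$$
The first is the error of the predictor actually obtained. The second is the prediction risk of [1]. Both are set to $+\infty$ if (1) is singular.

## III. Main Results

### A. Technical assumptions

Let $d_j\sim p^j/j!$ be the dimension of the spherical harmonics of degree $j$, and let $f_j$ be the component of $f$ of that degree.

**Assumption 1** (Growth rate). The inputs are independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. For a fixed integer $\ell\ge1$ and $d=d_\ell$, we have $n/d\to\psi\in(0,\infty)$.

**Assumption 2** (Kernel function). The function $g$ is measurable, and $|g(t)-\sum_{j\le\ell}a_jt^j|\le C|t|^{\ell+1}$ on $[-1,1]$, with $a_\ell\ne0$. The signs of the $a_j$ are arbitrary.

**Assumption 3** (Data generating function). The functions $f$, which may depend on $p$, are bounded in $L^2$, and $\sup_p\|f_{>J}\|\to0$ as $J\to\infty$. Moreover $\|f_\ell\|^2\to v_\ell$ and $\|f_{>\ell}\|^2\to v_>$. If $1\le j<\ell$ and $a_j=0$, then $f_j=0$.

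The tail condition holds if $\mathbb E\|\nabla f\|^2$ is bounded. The last condition is empty when $\ell=1$.

### B. Limiting risk

Extending the notation of [1], define
$$\nu=g(1)-\sum_{j\le\ell}a_j,\qquad z=-\frac{\lambda+\nu}{a_\ell},\qquad z_\pm=(1\pm\sqrt\psi)^2 .$$
We call $z_-<z<z_+$ the *band*. For a given $z>0$, it consists of the training sizes with
$$(\sqrt z-1)^2<\psi<(\sqrt z+1)^2. \tag{2}$$
In the band, let $m=m(z)$ be the root with positive imaginary part of the Marčenko–Pastur equation
$$m=\mathcal M_z(m),\qquad \mathcal M_z(t)=\frac1{1-z-\psi-\psi zt}. \tag{3}$$
Then $|m|^2=1/(\psi z)$ and $\psi z(\operatorname{Im}m)^2=\omega(z)$, where
$$\omega(z)=\frac{(z_+-z)(z-z_-)}{4\psi z}.$$
Outside the band we set $\omega(z)=0$. Let $\mathrm{Sine}_1$ be the bulk limit of the GOE eigenvalues, scaled to intensity $1/\pi$.

**Theorem 1** (Limiting risk). *Let Assumptions 1–3 hold. Let $\lambda$ be drawn, independently of the data, from any fixed probability density. Then, jointly with $z$,*
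$$\frac{\mathcal R}{n}\ \Rightarrow\ \omega(z)\,\frac{\sigma^2+v_>+zv_\ell}{\chi_3^2\cos^2\Theta}. \tag{4}$$
*Here $\chi_3^2$ is chi-square with three degrees of freedom, $\Theta$ is uniform on $[0,\pi]$, and $z,\chi^2_3,\Theta$ are independent. Also,*
$$\frac{\mathcal R_{test}}{n}\ \Rightarrow\ \omega(z)\sum_{x\in\mathrm{Sine}_1}\frac{\sigma^2+(v_>+zv_\ell)\gamma_x^2}{x^2}, \tag{5}$$
*where the $\gamma_x$ are independent standard normal variables.*

**Remark 1.** The density of $\lambda$ may be supported on an arbitrarily short interval. Thus (4) describes the values taken by the risk along any piece of the regularization path. The kernel, the target and the degree $\ell$ affect only the scale. The variable $1/(\chi_3^2\cos^2\Theta)$ exceeds $u$ with probability asymptotic to $(2/\pi)^{3/2}u^{-1/2}$, so it has infinite mean.

Theorem 1 rests on the next result, which applies to positive definite kernels as well.

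**Theorem 2** (Local spectrum). *Let Assumptions 1 and 2 hold. Let $\mu_1,\dots,\mu_{n-1}$ be the eigenvalues of $(K_c-\nu I)/a_\ell$ on $\mathbf 1^\perp$. If $z$ is drawn independently from any fixed density on the band, then the point process $\{n\operatorname{Im}m(z)\,(\mu_k-z)\}_k$ converges in law to $\mathrm{Sine}_1$, independent of $z$.*

### C. A consistent estimator of the prediction risk

The risk is random in the band, but its realized value can still be read from the training data.

**Corollary 1.** *In Theorem 1, suppose that $\sigma>0$ and that $z$ lies in the band almost surely. Then*
$$\widehat{\mathcal R}=\frac{a_\ell^2}{\lambda^2|m|^2}\cdot\frac1n\sum_i(y_i-\hat f(x_i))^2\quad\text{satisfies}\quad \widehat{\mathcal R}/\mathcal R\to_{prob.}1 .$$

So the relation between training and prediction risks in [1, Remark 1] survives inside the spectrum, provided $m^2$ is replaced by $|m|^2$.

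### D. Choice of the kernel

The next result needs no randomization of $\lambda$.

**Theorem 3** (Positive definiteness is necessary and sufficient). *Let $\sigma>0$, let $f$ be bounded in $L^2$, and let $\lambda$ be fixed.*

*(a) Under Assumptions 1 and 2, if $z$ is in the band, then $\mathcal R$ and $\mathcal R_{test}$ tend to infinity in probability.*

*(b) Let $g(t)=\sum_ja_jt^j$ with $\sum_j|a_j|<\infty$, and let $\lambda>0$. For spherical inputs, $\mathcal R_{test}$ is bounded in probability along every sequence $n\le p^{O(1)}$ if and only if $a_j\ge0$ for all $j\ge1$.*

By Schoenberg's theorem [17], the last condition says that $g-g(0)$ is positive definite on spheres of every dimension.

## IV. Example: The Sigmoid Kernel

Take $g=\tanh$. For $\ell=1$ we have $z=1-\tanh1-\lambda$. A band therefore occurs in the proportional regime whenever $\lambda<1-\tanh 1\approx0.238$.

Increasing $\lambda$ removes this band but not the later ones. For $\ell=3$ we have $z=3(\lambda+\tanh1-2/3)$, which is positive for every $\lambda\ge0$. With $\lambda=1$, (2) shows that the risk diverges whenever $n/p^3$ has a limit between $0.111$ and $1.318$. These training sizes span more than an order of magnitude. Further bands occur at $\ell=7,11,\dots$

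## V. Concluding Remarks

We determined the risk of CKRR in the region that the deterministic formulas leave out, at every polynomial training size. The risk there is of order $n$ and follows one universal law. Three limitations remain. The inputs are isotropic. The limit laws are proved for $\lambda$ with a density, while for an individual $\lambda$ we prove only divergence. Outside the band, Theorem 1 says only that the risk is $o(n)$.

## Appendix A: Proof of Theorem 2

### 1) Known results

Identify $\mathbb R^{d_j}$ with the traceless symmetric tensors of order $j$, and let $\mathcal P_j$ be the orthogonal projection onto them. Put $\hat x=x/\sqrt p$ and $\phi_j(x)=\kappa_j\mathcal P_j\hat x^{\otimes j}$, where $\kappa_j\to1$ makes $\phi_j(x)$ a unit vector. Then $\mathbb E\phi_j\phi_j^T=I/d_j$, and $\phi_j$ is $C/\sqrt p$-Lipschitz. Also $\phi_j(x)^T\phi_j(x')=q_j(\hat x^T\hat x')$, where the coefficients of the Gegenbauer polynomial $q_j$ differ from those of $t^j$ by $O(1/p)$.

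Let $\Phi_j$ have rows $\phi_j(x_i)^T$. We omit the index when $j=\ell$, and put $Q=\Phi\Phi^T$ and $S=\Phi^T\Phi$. Write $Y\prec b$ if $\|Y\|_{L^q}\le C_{q,\delta}p^\delta b$ for all $q,\delta>0$. For a symmetric tensor $h$ of order $j$, define
$$[h]=\sup\langle h,\mathsf a\otimes\mathsf b\rangle,$$
over unit tensors of orders $r$ and $j-r$ with $1\le r<j$. Set $[h]=0$ if $j=1$.

**(F1)** On the sphere, the $L^q$ and $L^2$ norms of polynomials of bounded degree are comparable, uniformly in $p$ [18].

**(F2)** On a product of spheres of radius $\sqrt p$, 1-Lipschitz functions are sub-Gaussian with an absolute constant. The distance to a set of probability at least $1/2$ exceeds $u$ with probability at most $2e^{-cu^2}$ [19].

**(F3)** The matrix Chernoff inequality [20] gives $\|\Phi_j\|^2\prec1+n/p^j$. For $j>\ell$, $\|\Phi_j\Phi_j^T-I\|\to_{prob.}0$ [5, Prop. 3]. The spectral distribution of $Q$ converges in probability to the Marčenko–Pastur law [7], [11]. This law has density $\operatorname{Im}m/\pi$ on the band and possibly an atom at $0$.

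**(F4)** Let $\mathsf g$ be a standard Gaussian vector. For traceless symmetric $h$ of order $j$, $\mathcal I(h)=\langle h,\mathsf g^{\otimes j}\rangle$ is a multiple Wiener integral of variance $j!\|h\|^2$. The nontrivial contractions of $h$ have norm at most $[h]\|h\|$. By the fourth moment theorems [21, Ch. 5–6], finitely many such integrals with $[h]\to0$ and convergent covariances converge to a Gaussian vector, with all moments. For tensors of a common order, the product formula [21, Ch. 2] gives
$$\operatorname{var}\Big(\sum_kc_k\mathcal I(h_k)^2\Big)^{1/2}\le C\Big\|\sum_kc_kh_kh_k^T\Big\|_F+C\sum_k|c_k|\,[h_k]\,\|h_k\|. \tag{6}$$
Both statements remain true with $p^{j/2}h^T\phi_j(s)$ in place of $\mathcal I(h)$. To see this, take $\hat s=\mathsf g/\|\mathsf g\|$. Use $\|\mathsf g\|^2/p\to1$ for the first statement, and condition on $s$ for the second.

**(F5)** Let $Y$ be a bounded symmetric matrix function of independent variables, and let $Y^{(i)}$ be obtained by resampling the $i$th one. Put $\mathcal V=\frac12\sum_i\mathbb E'(Y-Y^{(i)})^2$, where $\mathbb E'$ averages over the resampled variables. For integers $q\ge1$, $\mathbb E\operatorname{tr}(Y-\mathbb EY)^{2q}\le C_q\mathbb E\operatorname{tr}\mathcal V^q$ [22].

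### 2) Reduction to one degree

Expand $g=\sum_{j\le\ell}c_jq_j+g_>$ orthogonally for the law of $\hat x_1^T\hat x_2$. The Taylor remainder of $g$ has squared norm $O(p^{-\ell-1})$, and $\|q_j\|^2=1/d_j$. Hence
$$c_j=a_j+O(p^{-1/2}),\qquad g_>(1)=\nu+O(p^{-1/2}),\qquad \|g_>\|^2=O(p^{-\ell-1}).$$

Let $\mathsf u(x)$ list an orthonormal basis of the harmonics of degree less than $\ell$. Its length is $d_<=\|\mathsf u(x)\|^2=O(n/p)$. Let $U$ have rows $\mathsf u(x_i)^T$. Then
$$H:=\frac{K-\nu I}{a_\ell}=UDU^T+\tilde H,\qquad \tilde H=Q+\Delta,\qquad \mathbb E\|\Delta\|_F^2=O(n/p),$$
where $D$ is diagonal with entries $c_j/(a_\ell d_j)$.

Let $u_k\in\mathbf 1^\perp$ be orthonormal eigenvectors for the $\mu_k$, and set
$$G(w)=\sum_k\frac{u_ku_k^T}{\mu_k-w},\qquad t(w)=\frac1n\operatorname{tr}G(w).$$
By (F3) and the rank and Hoffman–Wielandt inequalities, the $\mu_k$ follow the Marčenko–Pastur law.

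Let $\Pi$ project onto the range of $U$, which contains $\mathbf 1$. Put $B_0=\Pi Q-(I-\Pi)\Delta$. Since $(I-\Pi)(\tilde H-\mu_k)u_k=0$,
$$(Q-\mu_k)u_k=(B_0-\mu_k\Pi)u_k,\qquad (Q-w)G=I-\Pi+(B_0-w\Pi)G. \tag{7}$$
Moreover $\|B_0\|_F^2+\|\Pi\|_F^2=O_P(np^{-0.9})$. Call $k$ *regular* if $\|(Q-\mu_k)u_k\|\le p^{-1/4}$. By (7), all but $O_P(np^{-0.4})$ of the eigenvalues in a bounded interval are regular.

By matrix Chernoff, $U^TU\succeq (n/2)I$ with probability tending to one. For a new point $s$, define
$$b(s)=U(U^TU)^{-1}\mathsf u(s),\qquad r(s)=\Phi\phi(s).$$
Then $U^Tb(s)=\mathsf u(s)$, and in particular $\mathbf 1^Tb(s)=1$. Write $\{k(s,x_i)/a_\ell\}_i=UD\mathsf u(s)+r(s)+\Delta_s$, and put $e(s)=\Delta_s-\tilde Hb(s)$. We claim that
$$\mathbb E_s\big(\|b(s)\|^2+\|\tilde Hb(s)\|^2+\|e(s)\|^2\big)=O_P(1/p). \tag{8}$$
Indeed, $\mathbb E_s\|b\|^2\le2d_</n$, $\mathbb E\|\Delta_s\|^2=O(1/p)$ and $\mathbb E_s\|\tilde Hb\|^2\le4\|\tilde HU\|_F^2/n^2$. Given $x_i$, the vectors $\tilde H_{ij}\mathsf u(x_j)$, $j\ne i$, are independent and centered. Therefore $\mathbb E\|\tilde HU\|_F^2=O(nd_<)$, which proves (8).

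By approximation in total variation, we may assume that $z$ has a bounded density supported in a compact interval $\mathcal J$ of the band. Put $\xi_k=n(\mu_k-z)$. For weights $W_k\ge0$ that do not depend on $z$, and any $F\ge0$,
$$\mathbb E_z\sum_kW_kF(\xi_k)\le\frac Cn\sum_kW_k\int F. \tag{9}$$
In particular, the number of $\xi_k$ in a bounded window is tight. With probability tending to one, all of them are regular.

Below, $\to_*$ denotes convergence in probability when first $n\to\infty$ and then an auxiliary parameter ($A$, $M$ or $L$) tends to infinity.

### 3) Eigenfunctions are far from products

**Lemma 1.** *Let $\varepsilon=(\log p)^{-20}$. With probability tending to one, every unit $h\in\mathbb R^d$ with $\|(S-\mu)h\|\le\varepsilon$ for some $\mu\in\mathcal J$ satisfies $[h]\le C\varepsilon^{1/4}$.*

*Proof.* By symmetry of $h$, it suffices to treat $\mathsf a$ of order $r\le\ell/2$. Round $\mu$ to a grid of mesh $\varepsilon$, and let $w$ be $\mu+\mathrm i\varepsilon$ or $\mu+\mathrm i\sqrt\varepsilon$. Note that all powers of $1/\varepsilon$ are $\prec1$.

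Put $R=(S-w)^{-1}$ and $\phi^i=\phi(x_i)$. Let $R_i$ be $R$ with sample $i$ removed, and let $\rho_i=\phi^{iT}R_i\phi^i$. Then
$$R\phi^i=\frac{R_i\phi^i}{1+\rho_i},\qquad \Big|\frac1{1+\rho_i}\Big|=|1-\phi^{iT}R\phi^i|\le\frac2\varepsilon .$$

*Step 1: small sets of samples.* The harmonics of degree $\ell$ are irreducible under rotations, so $\mathbb ER=\bar mI$ for a scalar $\bar m$. Apply (F2) in $x_i$ and the bounded differences inequality to $\operatorname{tr}R/d$. This gives $\rho_i-\bar m\prec p^{-1/2}$. Taking the expected trace of $I+wR=SR$, we get
$$1+w\bar m=\frac nd\Big(1-\frac1{1+\bar m}\Big)+o(1).$$
Since $|w|$ is bounded above and below, both $\bar m$ and $1/(1+\bar m)$ are bounded. Hence $\max_i|\phi^{iT}R\phi^i|\le C$ with probability tending to one. For $i\neq j$, (F1) in $x_i$ gives $\phi^{iT}R\phi^j\prec n^{-1/2}$ and $Q_{ij}\prec n^{-1/2}$.

Let $\Phi_T$ consist of the rows in $T$. Take $w=\mu+\mathrm i\varepsilon$ and use $R^*R=\operatorname{Im}R/\varepsilon$. Simultaneously for all $|T|\le p^{\ell/2-1/4}$, we obtain $\|\Phi_TR\|^2\le C/\varepsilon$. Writing $h=R(S-w)h$, we conclude that for all these $T$ and all $h$ in the statement,
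$$\|\Phi_T\|\le2,\qquad\|\Phi_Th\|\le C\sqrt\varepsilon. \tag{10}$$

*Step 2: one fixed $\mathsf a$.* Take $w=\mu+\mathrm i\sqrt\varepsilon$ and define $V\mathsf b=\mathcal P_\ell(\mathsf a\otimes\mathsf b)$. Then $\|V\|\le1$ and $\|V\|_F^2\le p^{\ell-r}$. By (F1), $v_i=V^TR_i\phi^i$ satisfies $\|v_i\|^2\prec p^{-r}$.

Resampling $x_i$ changes $Y=V^T(\operatorname{Im}R)V$ by the difference of two copies of $\operatorname{Im}[v_iv_i^T/(1+\rho_i)]$. So for unit $\mathsf b$, the matrix $\mathcal V$ of (F5) obeys
$$\mathsf b^T\mathcal V\mathsf b\le\max_i\|v_i\|^2\,\|\Phi RV\mathsf b\|^2+4\varepsilon^{-2}\sum_i\mathbb E_{x_i}\big[\|v_i\|^2|v_i^T\mathsf b|^2\big].$$
By (F1) and (F3), $\|\mathcal V\|\prec p^{-r}$. Applying (F5) with large $q$ gives $\|Y-\mathbb EY\|\prec p^{-r/2}$.

Fix $\delta=1/(10\ell)$. Let $\mathcal A_{\mathsf a}$ be the set of samples for which, at all grid points,
$$\|RV\|^2\le C\varepsilon^{-1/2},\quad \max_i\|V^TR\phi^i\|^2\le p^{\delta-r},\quad\|S\|\le p^\delta,\quad\max_{i\ne j}|\hat x_i^T\hat x_j|\le p^{\delta-1/2}.$$
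The estimates above show that $\mathcal A_{\mathsf a}$ has probability at least $1/2$, uniformly in $\mathsf a$. We may assume that the actual sample satisfies the last two bounds.

*Step 3: all $\mathsf a$.* It suffices to consider $\mathsf a$ in a $1/2$-net of size at most $5^{p^r}$. By (F2) and a union bound, with probability tending to one, each such $\mathsf a$ admits a sample $(x_i')\in\mathcal A_{\mathsf a}$ with $\sum_i\|x_i-x_i'\|^2\le Cp^r$. Primes refer to that sample. Put $\delta_i=\hat x_i-\hat x_i'$ and $T=\{i:\|\delta_i\|^2>p^{-1/2}\}$. Then $|T|\le Cp^{r-1/2}$.

For $i\notin T$, write
$$\hat x_i^{\otimes\ell}-\hat x_i'^{\otimes\ell}=\sum_{j=0}^{\ell-1}\hat x_i^{\otimes j}\otimes\delta_i\otimes\hat x_i'^{\otimes(\ell-1-j)}.$$
For each $j$, the Gram matrix of these summands has diagonal at most $p^{-1/2}$. Its $(i,i')$ entry, $i\ne i'$, is at most $\|\delta_i\|\|\delta_{i'}\|p^{(\delta-1/2)(\ell-1)}$ in modulus. Since $r\le\ell/2$, its norm is at most
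$$p^{-1/2}+Cp^{r-1}p^{(\delta-1/2)(\ell-1)}\le Cp^{-0.4}.$$
Hence $\|\Phi_{T^c}-\Phi_{T^c}'\|\le Cp^{-0.2}$, and $E=\Phi_{T^c}'^T\Phi'_{T^c}-\Phi_{T^c}^T\Phi_{T^c}$ has norm at most $Cp^{-0.1}$.

For unit $\mathsf b$, put $v=R'V\mathsf b$. Then $\|v\|\le C\varepsilon^{-1/4}$ and $\|\Phi_T'v\|^2\le Cp^{\delta-1/2}$. Now
$$\langle h,\mathsf a\otimes\mathsf b\rangle=h^T(S'-w)v=h^T(S-w)v+h^TEv+(\Phi_T'h)^T\Phi_T'v-(\Phi_Th)^T\Phi_Tv .$$
The first term is $O(\varepsilon^{1/4})$, and so is the last by (10). The middle two are $O(p^{-c})$. ∎

Put $h_k=\Phi^Tu_k$. For regular $k,l$ with eigenvalues in a compact interval of the band, Lemma 1 gives
$$h_k^Th_l=\mu_k1_{k=l}+o(1),\qquad[h_k]\le C(\log p)^{-5}. \tag{11}$$

### 4) Adding samples

Append $L$ new points $s_1,\dots,s_L$. Let $G_+(w)$ be the block of the enlarged resolvent on these points, and let $N(w)=\{r(s_i)^TG(w)r(s_j)\}_{i,j\le L}$. Let $\Gamma$ be a horizontal or vertical segment in $\{\operatorname{Re}w\in\mathcal J,\ A/n\le\operatorname{Im}w\le1\}$.

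**Lemma 2.**

*(a) For fixed $A>0$, $\int_\Gamma\|G_+^{-1}-(1-w)I+N\|\,|dw|\to_{prob.}0$.*

*(b) $\int_\Gamma\|N-\frac nd(1+wt)I\|\,|dw|\to_*0$.*

*(c) Given the original sample and $z$, the variables $\sqrt{n/(\psi z)}\,u_k^Tr(s_i)$, with $i\le L$ and $\xi_k$ in a bounded window, are asymptotically independent and standard normal.*

*Proof.* We use the bound
$$\int_\Gamma|\operatorname{tr}BG|\,|dw|\le C_A\log n\,\|B\|_1, \tag{12}$$
which follows from $\sum_k|u_k^TBu_k|\le\|B\|_1$.

(a) We have $G=\lim_{\tau\to\infty}(H+\tau\mathbf 1\mathbf 1^T-w)^{-1}$, and adding $\tau\mathbf 1\mathbf 1^T$ only changes $D$. Compute the Schur complement after replacing the $i$th new coordinate vector $\mathbf e_i$ by $(-b(s_i),\mathbf e_i)$. These vectors annihilate the enlarged matrix $U$, so $D$ appears only through $G$. Letting $\tau\to\infty$ and using (8), we find
$$(G_+^{-1})_{ij}=(1-w)1_{i=j}+o_P(1)-r_w(s_i)^TG\,r_w(s_j),\qquad r_w=r+e+wb,$$
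uniformly on $\Gamma$. Since $\|r(s_i)\|=O_P(1)$, (8) and (12) allow us to replace $r_w$ by $r$.

(b) The conditional mean of $N$ is $d^{-1}\operatorname{tr}(QG)I$. By (7) and (12), it differs from $\frac nd(1+wt)I$ by $o_P(1)$ in $L^1(\Gamma)$.

Choose a compact neighborhood of $\mathcal J$ in the band. The eigenvalues outside it contribute a form in $\phi(s_i),\phi(s_j)$ with matrix norm $\prec1$. By (F2), its fluctuation is $\prec p^{-1/2}$.

For the other eigenvalues put $c_k=1/(\mu_k-w)$. By Cauchy–Schwarz for the trace, $\|\sum c_kh_kh_k^T\|_F^2\le\sum|c_k|^2\|Qu_k\|^2$. So, by (6), their contribution to an entry of $N$ has conditional standard deviation at most
$$\frac Cn\Big(\sum_k|c_k|^2\|Qu_k\|^2\Big)^{1/2}+\frac Cn\sum_k|c_k|\,[h_k]\,\|h_k\|.$$
For off-diagonal entries, only the first term is needed. We have $\int_\Gamma|c_k|^2|dw|\le\pi n/A$ and $\mathbb E\|Q\|_F^2=O(n)$. Thus the first term has integral $O_P(A^{-1/2})$. By (11) and the count of irregular indices, the second has integral $O_P(\log n\,[(\log p)^{-5}+p^{-0.3}])$.

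(c) Since $u_k^Tr(s)=h_k^T\phi(s)$, this follows from (11) and (F4). ∎

The same limit $\tau\to\infty$ shows that the eigenvalues interlace when one sample is added. It also gives the usual determinant identity, in which $G^{\rm new}$ is the enlarged resolvent:
$$\operatorname{tr}G^{\rm new}-\operatorname{tr}G=\partial_w\log\det G_+ . \tag{13}$$

### 5) A local law

**Lemma 3.** *Both $t(z+\mathrm iA/n)$ and $G_{11}(z+\mathrm iA/n)$ converge to $m(z)$ in the sense of $\to_*$. Moreover,*
$$\frac1n\sum_{\mu_k\in\mathcal J}\sum_iu_k(i)^2\,1\{nu_k(i)^2>M\}\to_*0. \tag{14}$$

*Proof.* Define the holomorphic functions
$$\mathcal E_i=1/G_{ii}-1+w+\tfrac nd(1+wt).$$
Removing one sample changes $t$ by $O(1/(n\operatorname{Im}w))$. So Lemma 2 with $L=1$ gives $\int_\Gamma|\mathcal E_i|\,|dw|\to_*0$.

Fix small $0<\eta\ll\delta$ and $z_0\in\mathcal J$, and put $m_0=m(z_0)$. Let $\Omega$ be the square with base $[z_0-\eta,z_0+\eta]+\mathrm iA/n$ and center $w_0$. Call $i$ good if $\int_{\partial\Omega}|\mathcal E_i|\,|dw|\le\eta^4$. With probability tending to one in the iterated limit, at most $\eta n$ indices are not good, and $t(w_0)=m_0+O(\eta)$. Fix such a sample.

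Let $\bar{\mathcal E}=n^{-1}\sum_{i\text{ good}}|\mathcal E_i|$. Run a planar Brownian motion from $w_0$. Stop it when it leaves $\Omega$, when $\bar{\mathcal E}\ge\eta^2$, or when $|t-m_0|\ge\delta$. The function $\bar{\mathcal E}$ is subharmonic, and the exit density on $\partial\Omega$ is at most $C/\eta$. By Doob's inequality, the second alternative has probability at most $C\eta$.

Put $F=\mathcal M_{z_0}(t)$. Before stopping, $G_{ii}=F+O(\eta)$ for all but $2\eta n$ indices. The remaining $G_{ii}$ have nonnegative imaginary part. Therefore
$$\operatorname{Im}t\ge\operatorname{Im}F-C\eta=\psi z_0|F|^2\operatorname{Im}t-C\eta .$$
Since $\operatorname{Im}t\ge c$ before stopping, this gives $|F|^2\le|m_0|^2+C\eta$. Along the path, $F$ is a bounded martingale started at $m_0+O(\eta)$. Hence
$$\mathbb E|F_{\rm stop}-F(w_0)|^2=\mathbb E|F_{\rm stop}|^2-|F(w_0)|^2\le C\eta .$$
So the third alternative has probability at most $C\eta/\delta^2$.

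The exit density is at least $c/\eta$ on the middle half of the base. Thus $|t-m_0|<\delta$ there, except on a fraction $C\eta/\delta^2$ of its length. Cover $\mathcal J$ by finitely many such intervals and let $\eta\to0$. This proves the claim for $t$. The claim for $G_{11}$ follows from the bound on $\mathcal E_1$.

For (14), apply these claims on a slightly larger interval $\mathcal J'$, and take $C_0>\max_{\mathcal J'}\operatorname{Im}m$. At height $A/n$,
$$\frac1n\sum_i\int_{\mathcal J'}(\operatorname{Im}G_{ii}-C_0)_+=\int_{\mathcal J'}\operatorname{Im}t-\frac1n\sum_i\int_{\mathcal J'}\min(\operatorname{Im}G_{ii},C_0)\to_*0 .$$
Here the first integral on the right converges by the global law, and the second by bounded convergence. Suppose $\mu_k\in\mathcal J$ and $nu_k(i)^2>4AC_0$. Then the $k$th term of $\operatorname{Im}G_{ii}$ exceeds $C_0$ by at least $nu_k(i)^2/(4A)$ on an interval of length $2A/n$. Since $(\cdot-C_0)_+$ is superadditive on $[0,\infty)$, (14) follows. ∎

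### 6) The limiting functions

Work with one infinite sequence of samples, and substitute $w=z+\zeta/n$. For $j\in\mathbb Z$, let $\Xi_j$ and $t_j$ be the multiset $\{\xi_k\}$ and the function $t$ for the first $n+j$ samples. Let $G_{j,L}$ and $N_{j,L}$ be $G_+$ and $N$ when the last $L$ of these samples are regarded as new.

Each of these functions has the form $F(\zeta)=\sum_kW_k/(\xi_k-\zeta)$. The weights $W_k$ are positive semidefinite, do not depend on $z$, and have total trace $O_P(n)$. By (9), the measures $\sum W_k\delta_{\xi_k}$ are tight, and $\sum_{|\xi_k|>M}\operatorname{tr}W_k/\xi_k^2\to_*0$. By Lemmas 2 and 3, $F(\mathrm iA)\to_*F_\infty$. Here $F_\infty$ equals $m$, $mI$ and $\psi(1+zm)I$ for $t_j$, $G_{j,L}$ and $N_{j,L}$ respectively.

Along a subsequence, all these objects therefore converge jointly in law with $z$. We keep the same names for the limits. Each limit function is meromorphic and is determined by $z$ and its weighted poles:
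$$F(\zeta)=F_\infty+\lim_{A\to\infty}\sum_kW_k\Big(\frac1{\xi_k-\zeta}-\frac1{\xi_k-\mathrm iA}\Big)\quad\text{in probability}. \tag{15}$$
Given $z$, the limits are stationary under real translations of $\zeta$. This is because shifting $z$ by $O(1/n)$ changes its law by $o(1)$ in total variation.

Lemma 2(a) and (13) become
$$G_{j,L}^{-1}=(1-z)I-N_{j,L},\qquad t_j-t_{j-L}=\partial_\zeta\log\det G_{j,L}. \tag{16}$$
By Lemma 2(c), given $(z,\Xi_{j-L})$, the weights of $N_{j,L}$ are $\psi z\gamma_k\gamma_k^T$, with independent standard Gaussian $\gamma_k\in\mathbb R^L$. Define $M_j$ by $N_{j+1,1}=\psi(1+zM_j)$. It has independent $\chi_1^2$ weights on $\Xi_j$ and value $m$ at infinity. By (16), $G_{j+1,1}=\mathcal M_z(M_j)$.

**Lemma 4.** *The triples $(z,\Xi_j,G_{j,1})$ and $(z,\Xi_j,M_j)$ have the same law, and $\Xi_j$ has no multiple points.*

*Proof.* Given $(z,\Xi_{j-L})$, the law of $N_{j,L}$ is invariant under orthogonal conjugation. By (16), such a conjugation conjugates $G_{j,L}$ and leaves $t_j$, hence $\Xi_j$, unchanged. Thus, jointly with $(z,\Xi_j)$, the diagonal entry $G_{j,1}$ has the law of $\gamma^TG_{j,L}\gamma/\|\gamma\|^2$, for an independent standard Gaussian $\gamma\in\mathbb R^L$.

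Before the limit is taken, the weights of this function are $n(\sum_i\gamma_iu_k(i))^2/\|\gamma\|^2$, where $i$ runs over the last $L$ samples. By exchangeability, these indices may be taken to be a uniform sample without replacement. By (9) and (14), the entries $nu_k(i)^2$ are uniformly integrable in $i$, in probability, for $\xi_k$ in a bounded window. The law of large numbers therefore gives, in that window,
$$\frac nL\sum_iu_k(i)u_l(i)\to_*1_{k=l}.$$
As $L\to\infty$, the weights become independent $\chi_1^2$ variables, independent of $(z,\Xi_j)$. The first assertion now follows from (15).

In particular, $G_{j,1}$ has a pole at every point of $\Xi_j$. A multiple point would also belong to $\Xi_{j-1}$, by interlacing. By (16), $1/G_{j,1}$ would then have a pole there too, which is impossible. ∎

Condition on $z$ and rescale by $x=\zeta\operatorname{Im}m$. Define a real analytic phase $\theta$, with $\theta'>0$, by
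$$M_0=\operatorname{Re}m+\operatorname{Im}m\,\tan\theta(x).$$
At a pole of $M_0$, the weight equals $1/\theta'$.

The map $\mathcal M_z$ is an automorphism of the upper half-plane. It fixes $m$, with derivative $\psi zm^2=e^{2\mathrm i\arg m}$. It therefore acts on phases by adding $\arg m$. By Lemma 4, $M_{j+1}$ has the law of $\mathcal M_z(M_j)$. So the phase of $M_j$ has the law of $\theta+j\arg m$ modulo $\pi$. This proves the following property for every level $\beta=\pi/2-j\arg m$:

**(P)** Given the set $\{x:\theta(x)\equiv\beta\bmod\pi\}$, the values of $1/\theta'$ on it are independent $\chi_1^2$ variables.

Now $\cos\arg m=(1-z-\psi)/(2\sqrt{\psi z})$ is a nonconstant analytic function of $z$. For almost every $z$, the levels above are thus dense modulo $\pi$. Property (P) says that
$$\mathbb E\prod_{\theta(x)\equiv\beta}F\big(x,1/\theta'(x)\big)=\mathbb E\prod_{\theta(x)\equiv\beta}\mathbb E_\gamma F(x,\gamma^2)$$
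for all continuous $[0,1]$-valued $F$ that equal $1$ for large $|x|$. Both sides are continuous in $\beta$. Hence (P) holds at every level.

### 7) Identification of the limit

**Lemma 5.** *Given $z$, $\theta(0)$ is uniform modulo $\pi$, and $1/\theta'(0)$ is an independent $\chi_3^2$ variable. The set $\{\theta\equiv\pi/2\}$ has the law of $\mathrm{Sine}_1$.*

*Proof.* The level sets of $\theta$ interlace, so they have a common intensity $\iota$, which is finite by (9). For $F\ge0$ that is $\pi$-periodic in its first argument, stationarity, the change of variables $\beta=\theta(x)$ and (P) give
$$\mathbb EF\Big(\theta(0),\frac1{\theta'(0)}\Big)=\int_0^\pi\mathbb E\sum_{\substack{x\in[0,1]\\\theta(x)\equiv\beta}}\frac{F(\beta,1/\theta'(x))}{\theta'(x)}\,d\beta=\iota\int_0^\pi\mathbb E\big[\gamma^2F(\beta,\gamma^2)\big]d\beta .$$
Size-biasing $\chi_1^2$ gives $\chi_3^2$. This proves the first assertion, together with $\iota=1/\pi$ and $\mathbb E\theta'(0)=1$.

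Next consider $-\cot(\theta-\beta)$. It extends to a meromorphic function that preserves the upper half-plane and tends to $\mathrm i$ in probability along the imaginary axis. It therefore has the representation (15), with a weight $W=1/\theta'(x_*)$ at each point $x_*$ of level $\beta$. Varying this one weight gives
$$\partial_W\theta(x)=\frac{\sin^2(\theta(x)-\beta)}{x_*-x}.$$
A $\chi_1^2$ variable satisfies $\mathbb E[(1-W)F(W)]=-2\mathbb E[WF'(W)]$. By (P), we may apply this identity at each $x_*\in[0,1]$, sum over $x_*$, and integrate over $\beta$ as above. Take distinct reals $x_0,\dots,x_k$, put $\theta_i=\theta(x_i)$, and let $\Psi(\theta_0,\dots,\theta_k)$ be smooth and $\pi$-periodic in each argument. Applying the identity to $\Psi$ at the phases $\theta(x_*+x_j-x_i)$ gives
$$\mathbb E[\theta'(x_i)\Psi]=\mathbb E\Psi-2\sum_{j\ne i}\frac{\mathbb E[\sin^2(\theta_i-\theta_j)\,\partial_j\Psi]}{x_i-x_j}. \tag{17}$$

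Apply (17) to $\partial_i\Psi$ and sum over $i$. The left side vanishes by stationarity, and the double sum vanishes by antisymmetry. So $\mathbb E\sum_i\partial_i\Psi=0$. Thus the law of $\theta$ modulo $\pi$ is invariant under adding constants, and $\theta(0)$ is independent of the increments.

Now take $x_0=0$, and let $\Psi$ depend only on the differences $\vartheta_j=\theta_j-\theta_0$. Evaluate it at $\theta_j=\theta(e^\tau x_j)$. By (17),
$$\frac d{d\tau}\mathbb E\Psi=\mathbb E\Big[e^\tau\sum_jx_j\partial_j\Psi+\frac12\sum_{i,j}\cos(2\theta_i-2\theta_j)\,\partial_i\partial_j\Psi\Big]. \tag{18}$$
The operator on the right is the generator of
$$d\vartheta_j=e^\tau x_j\,d\tau+\operatorname{Im}\big[(e^{2\mathrm i\vartheta_j}-1)(dB_1+\mathrm i\,dB_2)\big], \tag{19}$$
with independent standard Brownian motions $B_1,B_2$.

For $\tau<0$, let $\Psi_\tau(\vartheta)$ be the expectation of $\Psi$ at time $0$ when (19) starts from $\vartheta$ at time $\tau$. This function is smooth and periodic, and it solves the backward equation. Each coordinate of (19) solves its own scalar equation. The difference of two of its solutions is a martingale of constant sign. So $\Psi_\tau$ is Lipschitz, uniformly in $\tau$. By (18) and $\mathbb E\theta'=1$,
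$$\mathbb E\Psi\big((\theta(x_j)-\theta(0))_j\big)=\mathbb E\Psi_\tau\big((\theta(e^\tau x_j)-\theta(0))_j\big)=\Psi_\tau(0)+O(e^\tau).$$
Letting $\tau\to-\infty$ identifies the increments of $\theta$, modulo $\pi$, with the time-$0$ values $\vartheta(x)$ of (19) started from zero at $\tau=-\infty$.

Killip and Stoiciu [23] proved that the level set of this $\vartheta$, at an independent uniform level modulo $\pi$, is the scaling limit of the circular orthogonal ensemble, that is, $\mathrm{Sine}_1$. Their equation, with Dyson index one, is (19) written for $2\vartheta$ in the time $e^\tau$. ∎

The limit does not depend on the subsequence, so Theorem 2 follows. We also record that
$$\sum_{\xi_k\in\Xi_0}\frac{\gamma_k^2}{\xi_k^2}=M_0'(0)=\frac{(\operatorname{Im}m)^2\,\theta'(0)}{\cos^2\theta(0)}\ \overset{\rm law}=\ \frac{(\operatorname{Im}m)^2}{\chi_3^2\cos^2\Theta}. \tag{20}$$

## Appendix B: Proof of Theorem 1 and Corollary 1

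We may assume that $z$ has a bounded density with compact support, either inside the band or outside $[z_-,z_+]\cup\{0\}$. Write $G=G(z)$.

*Reduction to the eigenv overlaps.* By (1), $a_\ell\alpha=Gy$. Also $\{k(s,x_i)/a_\ell\}_i=(H-z)b(s)+r_z(s)$. Hence
$$\hat f(s)=b(s)^Ty+\big(r(s)+e(s)+zb(s)\big)^TGy .$$
With probability at least $1-C\delta$, every $|\xi_k|$ exceeds $\delta$. Integrating over $z$ on this event shows that, for any vector $v$ and matrix $B$ not depending on $z$,
$$\|Gv\|=O_P(\sqrt n\,\|v\|),\qquad\|BGv\|\le\sum_k\frac{\|Bu_k\|\,|u_k^Tv|}{|\mu_k-z|}=O_P(\log n\,\|B\|_F\|v\|). \tag{21}$$
We have $\mathbb E_s(b^Ty)^2\le2\|y\|^2/n=O_P(1)$. By (8) and (21), $\mathbb E_s((e+zb)^TGy)^2=o_P(n)$. By (7) and (21), $\|(Q-z)Gy\|=o_P(n)$. Since $\mathbb E_srr^T=Q/d$, it follows that
$$\frac{\mathcal R}n=\frac{y^TGQGy}{nd}+o_P(1)=\psi z\frac{\|Gy\|^2}{n^2}+o_P(1)=\psi z\sum_k\frac{(u_k^Ty)^2}{\xi_k^2}+o_P(1). \tag{22}$$
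The same estimates hold in $L^2$ of the noise. They give (22) for $\mathcal R_{test}$, with numerators $\sigma^2+(u_k^Tf(X))^2$, where $f(X)=\{f(x_i)\}_i$.

By (9), the terms with $|\xi_k|>M$ contribute a quantity that tends to zero in the sense of $\to_*$. If $z$ is outside the band, only $o_P(n)$ eigenvalues lie near its support. By (9) the window $|\xi_k|\le M$ is then empty with probability tending to one, and both limits are zero.

Suppose from now on that $z$ is in the band. By rotation invariance, we may replace $f$ by $f\circ O$, where $O$ is an independent Haar orthogonal matrix. By (21) and Assumption 3, we may truncate $f$ at a fixed degree $J$ and let $J\to\infty$ at the end. Along a subsequence, every $\|f_j\|$ converges.

*Low degrees.* Since $G\mathbf 1=0$, we may drop $f_0$. Write $f_{<\ell}(OX)=UD\mathsf c$, where $\mathsf c$ vanishes in the degrees in which $f$ does. This is possible by Assumption 3, and $\mathbb E_O\mathsf c\mathsf c^T\preceq Cd_<I$.

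The vector $v=U(U^TU)^{-1}\mathsf c$ is orthogonal to $\mathbf 1$, and $UDU^Tv=f_{<\ell}(OX)$. Hence
$$Gf_{<\ell}(OX)=v-G(\tilde H-z)v .$$
By (8), $\mathbb E_O(\|v\|^2+\|\tilde Hv\|^2)=O_P(d_</p)=o_P(n)$. By (21), $\|Gf_{<\ell}(OX)\|=o_P(n)$, which is negligible in (22).

*Remaining degrees.* For $j\ge\ell$, write $f_j=\sqrt{d_j}\,\mathsf f_j^T\phi_j$, so that $\|\mathsf f_j\|=\|f_j\|$. Put $h_k^j=\Phi_j^Tu_k$. Then
$$u_k^Tf_j(OX)=\sqrt{d_j}\,\langle\mathsf f_j,O^{\otimes j}h_k^j\rangle. \tag{23}$$
In the window, the Gram matrix of the $h_k^j$ tends to $zI$ for $j=\ell$, by (11). It tends to $I$ for $j>\ell$, by (F3). We claim that $[h_k^j]\to_{prob.}0$. For $j=\ell$ this is (11).

Let $j>\ell$. In the definition of $[h_k^j]$, we may take $\mathsf a,\mathsf b$ symmetric and traceless. Consider the polynomial $\chi=(\mathsf a^T\phi_r)(\mathsf b^T\phi_{j-r})$. By (F1), $\|\chi\|^2\le Cp^{-j}$. Its component of degree $j$ is $(1+o(1))\langle\phi_j,\mathsf a\otimes\mathsf b\rangle$. By (F3), uniformly in $\mathsf a$ and $\mathsf b$,
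$$\|\chi_{<j}(X)\|\prec p^{-1/2},\qquad\sum_i|\chi(x_i)|\le\|\Phi_r\|\,\|\Phi_{j-r}\|\prec\sqrt{n/p},$$
and $\|\chi(X)\|\le2$ with probability tending to one. Split $u_k$ according to whether $nu_k(i)^2\le M$. The small entries contribute $\prec\sqrt{M/p}$ to $u_k^T\chi(X)$. The large entries form a vector whose norm tends to zero in the sense of $\to_*$, by (9) and (14). This proves the claim.

We now compute the joint moments of (23) in $O$ by the orthogonal Weingarten formula [24]. Moments of odd degree in $O$ vanish. A moment of degree $2q$ is a sum over two pairings $\pi,\pi'$, with coefficients $p^{-q}(1_{\pi=\pi'}+O(1/p))$. One pairing contracts the tensors $\mathsf f_j$, and the other contracts the tensors $h_k^j$. A contraction that joins two indices of the same tensor vanishes, by tracelessness. Any other contraction is at most the product of the norms, by Cauchy–Schwarz.

The factors $\sqrt{d_j}$ multiply to $O(p^q)$. So, up to $O(1/p)$, the moments are those obtained on replacing $O$ by $\mathsf G/\sqrt p$, where $\mathsf G$ is a standard Gaussian matrix. After this replacement, (23) is a multiple Wiener integral with kernel $\sqrt{d_j/p^j}\,\mathsf f_j\otimes h_k^j$. This kernel is symmetric and traceless, and $[\mathsf f_j\otimes h_k^j]\le\|\mathsf f_j\|\,[h_k^j]\to_{prob.}0$.

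By (F4), given $X$ and $z$, the overlaps $u_k^Tf_{\ge\ell}(OX)$ in the window are therefore asymptotically independent $\mathcal N(0,v_>+zv_\ell)$, once $J\to\infty$. The noise overlaps $\sigma u_k^T\epsilon$ are exactly independent $\mathcal N(0,\sigma^2)$. Substitute these into (22) and use $\psi z(\operatorname{Im}m)^2=\omega(z)$. Then (20) gives (4), and Theorem 2 gives (5). ∎

For Corollary 1, note that $y-\hat f(X)=\lambda\alpha=\lambda Gy/a_\ell$. Thus $\widehat{\mathcal R}=\psi z\|Gy\|^2/n$, and (22) gives $\widehat{\mathcal R}-\mathcal R=o_P(n)$. The limit in (4) is almost surely positive, so the ratio tends to one. ∎

## Appendix C: Proof of Theorem 3

(a) We may assume that (1) is nonsingular. The component of degree $\ell$ of $\hat f$ is exactly $(c_\ell/a_\ell)\phi^T\Phi^TGy$. By orthogonality,
$$\mathcal R\ge\|Y\|^2,\qquad Y=\frac{c_\ell}{a_\ell\sqrt d}\Phi^TGy-\mathsf f_\ell .$$
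Given the inputs, $Y$ is Gaussian, and its covariance has trace
$$V=\frac{\sigma^2c_\ell^2}{a_\ell^2d}\sum_k\frac{u_k^TQu_k}{(\mu_k-z)^2}.$$
Fix a small $\eta>0$. With probability tending to one, at least $c\eta n$ regular eigenvalues lie within $\eta$ of $z$. Each of them has $u_k^TQu_k\ge z/2$. Hence $V\ge c/\eta$, and so $V\to\infty$ in probability.

Whatever the mean of $Y$, we have $\mathbb E_\epsilon e^{-\|Y\|^2}\le(1+2V)^{-1/2}$ and $\mathbb E_\epsilon\|Y\|^2\ge V$. Both risks therefore diverge.

(b) Put $\lambda_\ell=\lambda+\sum_{j>\ell}a_j$, so that $z=-\lambda_\ell/a_\ell$ at degree $\ell$. Suppose that some $\ell\ge1$ has $a_\ell<0<\lambda_\ell$. Then $z>0$, and by (a) the risk diverges for every $\psi$ in (2).

Suppose instead that no such $\ell$ exists. We have $\lambda_\ell>0$ for all large $\ell$. Whenever $\lambda_\ell>0$, it follows that $a_\ell\ge0$ and $\lambda_{\ell-1}=\lambda_\ell+a_\ell>0$. By downward induction, $a_\ell\ge0$ for every $\ell\ge1$. This proves necessity.

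Conversely, let $a_j\ge0$ for all $j\ge1$. Subtracting $g(0)$ does not change $\hat f$, and it leaves a positive definite kernel whose features have squared norm $g(1)-g(0)$. By the Sherman–Morrison formula, the residual at a new labelled point is at most $2+4(g(1)-g(0))/\lambda$ times its residual after that point joins the training set. The training residuals have sum of squares at most $\sum_iy_i^2$. By exchangeability,
$$\mathbb E\mathcal R_{test}\le\Big(2+\frac{4(g(1)-g(0))}\lambda\Big)^2(\|f\|^2+\sigma^2)$$
for all $n$ and $p$. ∎
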